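\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\yx}{y\!x}
\newcommand{\Y}{\mathcal Y}
\newcommand{\X}{\mathcal X}
\newcommand{\Mc}{\mathcal M}
\newcommand{\E}{\mathbf E}

\title{\bf A Short Proof of\\ Weak Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A general agent should learn to act well in whichever environment it is
placed. Lattimore and Hutter showed that, under geometric discounting,
following the first consistent model and exploring in rare random bursts is
weakly asymptotically optimal in all deterministic computable environments.
We give a short, direct proof of this theorem, for the same agent, by
counting the expected number of times the model changes.
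\end{abstract}

\tableofcontents

\section{Introduction}

An agent that begins in ignorance of its world will make mistakes, but we may
hope that it eventually does as well as one that was told the rules.
Lattimore and Hutter \cite{LH11} measure this by the gap between the optimal
value and the agent's own value, along the history that the agent produces.
They consider two requirements, each to hold throughout a class of
environments.
\begin{enumerate}
\item Strong asymptotic optimality: the gap tends to zero.
\item Weak asymptotic optimality: the running average of the gap tends to zero.
\end{enumerate}
After several impossibility results they prove their main theorem
\cite[Theorem 11]{LH11}. It says that under geometric discounting a very plain
agent meets the weak requirement, with probability 1, in every deterministic
computable environment. The agent trusts the first environment in a list that
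has not yet been contradicted. At time $t$, with probability $1/t$, it begins
a burst of about $\log t$ random actions. Their proof is by contradiction and
uses five lemmas.

We prove the same theorem from one observation. Suppose that at a late time
$t$ \emph{some} string of $h$ actions would contradict the current model. The
agent then plays that string with probability at least $2^{-h}/t$. But if the
true environment is number $m$ in the list, the model changes fewer than $m$
times. So the sum of $1/t$ over such times has finite expectation, which
forces them to have density zero. Times close to a burst are rare in the same
sense, and at every other time the agent is nearly optimal.

We know of no earlier alternative proof for this agent. Later work has
obtained guarantees by designing other agents. Sunehag and Hutter replace
random exploration by optimism, first for fixed classes \cite{SH12} and then
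for classes that grow with time \cite{SH15}. In stochastic environments,
various forms of asymptotic optimality are known for BayesExp \cite{Lat13},
Thompson sampling \cite{LLOH16}, the inquisitive agent of \cite{CCH19} and, up
to a fixed error, the model-free agent of \cite{KL26}.

The ingredients of our proof are familiar. The bound on the number of model
changes is Gold's learning by enumeration \cite{Gol67}. That an agent is
either nearly optimal or has a chance of learning something is the
explore-or-exploit principle of Kearns and Singh \cite{KS02}. The closest
arguments are \cite[Theorem 3]{SH12}, where each refuted model pays for one
horizon of errors, and \cite{CCH19}, where exploration draws on a finite
supply of expected information. The last step is Kronecker's lemma, which we
prove in the form needed. Our contribution is to see that such a count, applied
to the right event, gives the theorem of \cite{LH11} directly. No result from
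these papers is assumed.

\section{Notation and Definitions}

The setting is that of \cite{LH11}, with a fixed geometric discount
$\gamma\in(0,1)$.

\paragraph{Strings.}
Let $\Y=\{0,1\}$ be the set of actions and $\X=\mathcal O\times[0,1]$ the set
of percepts. A percept $x_t=(o_t,r_t)$ consists of an observation and a reward.
We abbreviate $z_s\cdots z_t$ to $z_{s:t}$ and $z_{1:t-1}$ to $z_{<t}$. The
history before time $t$ is $\yx_{<t}:=y_1x_1\cdots y_{t-1}x_{t-1}$. Logarithms
are to any fixed base greater than 1.

\paragraph{Environments and Optimality.}
A \emph{deterministic environment} $\mu$ maps a history and an action to a
percept, $x_t=\mu(\yx_{<t}y_t)$. A \emph{policy} $\pi$ maps a history to an
action, $y_t=\pi(\yx_{<t})$. Together they extend any history to an infinite
one. The extension of the empty history is their \emph{play-out}.

\begin{definition}[Values]
If $r_t,r_{t+1},\ldots$ are the rewards obtained when $\pi$ and $\mu$ extend
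$\yx_{<t}$, then
\[
V^\pi_\mu(\yx_{<t}):=(1-\gamma)\sum_{k=t}^\infty\gamma^{k-t}r_k,
\qquad
V^*_\mu(\yx_{<t}):=\sup_\pi V^\pi_\mu(\yx_{<t}).
\]
For each $\mu$ fix any policy $\pi^*_\mu$ that attains the supremum after
every history.
\end{definition}

As usual, such a policy is obtained by always taking an action that maximises
$(1-\gamma)r_t+\gamma V^*_\mu(\yx_{<t+1})$. Values lie in $[0,1]$. The weights
after the first $h$ sum to $\gamma^h$, so
\begin{equation}\label{eq:tail}
\text{two values with the same first $h$ rewards differ by at most $\gamma^h$.}
\end{equation}

\begin{definition}[Weak Asymptotic Optimality]
Let $\Delta_t:=V^*_\mu(\yx_{<t})-V^\pi_\mu(\yx_{<t})\in[0,1]$, where
$\yx_{<t}$ is taken from the play-out of $\pi$ and $\mu$. The policy $\pi$ is
\emph{weakly asymptotically optimal} in a class $\Mc$ if
$\frac1n\sum_{t=1}^n\Delta_t\to0$ for every $\mu\in\Mc$.
\end{definition}

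\section{Existence of Weak Asymptotically Optimal Policies}

We first recall the agent of \cite[Definition 10]{LH11}. An environment $\nu$
is \emph{consistent} with $\yx_{<t}$ if $\nu(\yx_{<k}y_k)=x_k$ for every
$k<t$.

\begin{definition}[The Policy]\label{def:policy}
Let $\Mc=\{\mu_1,\mu_2,\ldots\}$ be a countable class of deterministic
environments. Draw mutually independent bits $\chi_1,\psi_1,\chi_2,\psi_2,\ldots$
with $P(\chi_t=1)=1/t$ and $P(\psi_t=1)=1/2$. Whenever $\chi_s=1$, call the
interval $[s,s+\log s]$ a \emph{burst}. Let $i_t$ be the least $i$ such that
$\mu_i$ is consistent with $\yx_{<t}$, and call $\nu_t:=\mu_{i_t}$ the
\emph{model} at time $t$. Define
\[
\pi(\yx_{<t}):=
\begin{cases}
\psi_t & \text{if $t$ lies in a burst,}\\
\pi^*_{\nu_t}(\yx_{<t}) & \text{otherwise.}
\end{cases}
\]
On histories consistent with no member of $\Mc$ the action is arbitrary.
\end{definition}

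\begin{theorem}[Lattimore and Hutter]\label{thm:main}
Let $\gamma\in(0,1)$ and let $\Mc$ be any countable class of deterministic
environments, for example the class of all computable ones. With probability
1, the policy of Definition \ref{def:policy} is weakly asymptotically optimal
in $\Mc$.
\end{theorem}

For the proof, fix the true environment $\mu=\mu_m$ and an integer $h\ge1$,
and consider the play-out of $\pi$ and $\mu$. An inconsistent environment stays
inconsistent, and $\mu$ is always consistent, so
\begin{equation}\label{eq:mono}
1\le i_1\le i_2\le\cdots\le m.
\end{equation}

\begin{definition}[Disagreement and Burst Events]
Let $D_t$ be the event that some action string $w\in\Y^h$, if played in $\mu$
after $\yx_{<t}$, would produce a history with which $\nu_t$ is inconsistent.
Let $B_t$ be the event that one of the times $t,\ldots,t+h-1$ lies in a burst.
\end{definition}

The first lemma says that only these events can cause a large gap, and the
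second that they are rare.

\begin{lemma}\label{lem:gap}
If neither $D_t$ nor $B_t$ occurs, then $\Delta_t\le2\gamma^h$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_t$. Since $D_t$ fails, every policy started from $\yx_{<t}$
generates the same next $h$ steps in $\nu$ as in $\mu$. In particular $\nu$
remains the model during these steps, and since $B_t$ fails, $\pi$ follows
$\pi^*_\nu$ throughout them. With all values taken at $\yx_{<t}$,
\[
V^*_\mu
\;\le\; V^{\pi^*_\mu}_\nu+\gamma^h
\;\le\; V^{\pi^*_\nu}_\nu+\gamma^h
\;\le\; V^\pi_\mu+2\gamma^h,
\]
where the outer inequalities use (\ref{eq:tail}) and the middle one uses the
optimality of $\pi^*_\nu$ in $\nu$.
\end{proof}

\begin{lemma}\label{lem:sum}
Both $\sum_{t\ge1}P(D_t)/t$ and $\sum_{t\ge1}P(B_t)/t$ are finite.
\end{lemma}

\begin{proof}
Choose $T$ so that $h\le\log t\le t/2$ for all $t\ge T$, and let $t\ge T$.

The bits $\chi_{<t},\psi_{<t}$ determine $\yx_{<t}$, and hence whether $D_t$
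occurs. Condition on any values of these bits for which it does, and fix a
string $w$ witnessing it. With conditional probability $2^{-h}/t$ we have
$\chi_t=1$ and $\psi_{t:t+h-1}=w$. In that case the agent plays $w$ and its
model is contradicted, so $i_{t+h}-i_t\ge1$. As $i_{t+h}-i_t$ is never
negative, $\E[i_{t+h}-i_t]\ge 2^{-h}P(D_t)/t$. Therefore
\[
2^{-h}\sum_{t\ge T}\frac{P(D_t)}{t}
\;\le\;\E\sum_{t\ge T}(i_{t+h}-i_t)
\;\le\; hm,
\]
where the last step holds because each increment $i_{k+1}-i_k$ is counted at
most $h$ times, and by (\ref{eq:mono}) the increments sum to less than $m$.

A burst that meets $[t,t+h-1]$ must begin in $[t-\log t,\,t+h-1]$. This
interval contains at most $h+\log t$ integers, each at least $t/2$. The union
bound gives $P(B_t)/t\le2(h+\log t)/t^2$, which is summable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a_t$ be the indicator of $D_t\cup B_t$. By Lemma \ref{lem:gap},
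\begin{equation}\label{eq:gap}
\Delta_t\le2\gamma^h+a_t .
\end{equation}
By Lemma \ref{lem:sum} the series $\sum_t a_t/t$ has finite expectation, so it
converges with probability 1. For all $n\ge N\ge 1$,
\[
\frac1n\sum_{t=1}^n\Delta_t
\;\le\;2\gamma^h+\frac Nn+\sum_{t>N}\frac{a_t}{t},
\]
where we used (\ref{eq:gap}) together with $a_t\le1$ for $t\le N$ and
$1/n\le1/t$ for $N<t\le n$. Letting $n\to\infty$ and then $N\to\infty$ gives
$\limsup_n\frac1n\sum_{t=1}^n\Delta_t\le2\gamma^h$ with probability 1. There
are countably many pairs $(m,h)$, so with probability 1 this holds for all of
them at once. Since $\Delta_t\ge0$ and $\gamma^h\to0$, the theorem follows.
\end{proof}

\section{Discussion}

\paragraph{Summary.}
The weight $1/t$ plays two roles. It is the rate at which the agent tests its
model, so the times at which the model could fail the test have finite total
weight. It is also large enough that any set of times of finite total weight
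has density zero.

\paragraph{Relation to the Original Proof.}
The proof in \cite{LH11} passes to the final model $\nu_\infty$ and supposes
that its optimal policy is poor on average. It derives a contradiction from
two vanishing infinite products, one for the timing of the bursts and one for
their contents. It then bounds the frequency of exploration by Markov's
inequality and the Borel--Cantelli lemma along dyadic times, and compares the
agent with the optimal policy of $\nu_\infty$. We keep three elementary facts
from that proof: truncation (\ref{eq:tail}), monotonicity (\ref{eq:mono}), and
the link between harmonic sums and density, which underlies their Lemma 13.
All of the probability is now in Lemma \ref{lem:sum}.

The saving comes from the choice of $D_t$, which also avoids two steps that
need repair in the arXiv version of \cite{LH11}.
\begin{enumerate}
\item \emph{$D_t$ is decided by the past.} Part 2 of their Lemma 14 is proved
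for a fixed sequence, but is applied to one that depends on $\chi$, including
its future bits. Our event concerns only the current model and history, so it
is independent of the bits that test it.
\item \emph{$D_t$ allows every action string.} Their Lemma 16 asserts that if
$\pi^*_\nu$ is poor in $\mu$, then playing $\pi^*_\mu$ soon contradicts $\nu$.
This can fail. Let action 0 pay $1/2$ in both environments, and let action 1
pay $0$ in $\mu$ and $1$ in $\nu$. Then $\pi^*_\nu$ loses $1/2$ in $\mu$, yet
$\pi^*_\mu$ always plays 0 and never contradicts $\nu$. We never need to know
which string exposes the error.
\end{enumerate}

\paragraph{Assumptions/Limitations.}
Computability is used only to make $\Mc$ countable. For any finite action set,
draw $\psi_t$ uniformly from $\Y$ and replace $2^{-h}$ by $|\Y|^{-h}$.

As in \cite{LH11}, the bits are drawn first and values are those of the
resulting deterministic policy. One may instead regard $\pi$ as a stochastic
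policy and define its value as an expectation given the history. The gap is
then $\E[\Delta_t\mid\yx_{<t}]$. Taking conditional expectations in
(\ref{eq:gap}) replaces $a_t$ by a variable in $[0,1]$ with the same mean, so
the proof covers this reading too.

The argument relies on $h$ being fixed while $t$ grows, and so says nothing
about discount functions with an unbounded effective horizon. It also relies
on determinism, which lets a single wrong prediction remove a model for good.

\appendix
\section{Table of Notation}

\begin{tabular}{|l|p{10.5cm}|}
\hline
\textbf{Symbol} & \textbf{Description}\\
\hline
$\yx_{<t}$ & The actions and percepts before time $t$.\\
$\mu=\mu_m$ & The true environment, number $m$ in the list $\Mc$.\\
$\nu_t=\mu_{i_t}$ & The first environment consistent with $\yx_{<t}$.\\
$\pi^*_\nu$ & A fixed policy that is optimal in $\nu$ after every history.\\
$\chi_t$ & Equal to 1 if a burst begins at time $t$.\\
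$\psi_t$ & The action taken if $t$ lies in a burst.\\
$\Delta_t$ & The optimal value minus the agent's value at time $t$.\\
$D_t$ & The event that some $h$ actions would contradict $\nu_t$.\\
$B_t$ & The event that a burst meets $[t,t+h-1]$.\\
$a_t$ & The indicator of $D_t\cup B_t$.\\
\hline
\end{tabular}

\end{document}
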